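# Embedding Dimension Beyond Paths: Trees and the Role of Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete loss can be minimized through a polyhedral surrogate by embedding its predictions in $\mathbb R^d$, and the least such $d$ is its *embedding dimension*. Finocchiaro, Frongillo and Waggoner (2020) proved that $d=1$ is possible exactly when the level sets of the loss form a path. For larger $d$ they gave an *optimality* condition, checked one level set at a time, and a *monotonicity* condition, whose strength they left open. We extend the first result to all trees: a tree with $m$ leaves guarantees dimension at most $\lceil m/2\rceil$, and this is attained for every tree. We then show that monotonicity can account for almost all of the dimension. For every $n$, some loss on $n$ labels has the largest possible embedding dimension, $n-1$, although optimality can be met in dimension $O(\log\log n)$.

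**Keywords:** Calibrated surrogates, polyhedral losses, embedding dimension

## 1. Introduction

Classification, ranking and structured prediction are scored by discrete losses, which have finitely many possible predictions. Such losses are hard to minimize directly, so models are trained with a convex surrogate on $\mathbb R^d$. Since $d$ is the number of outputs of the model, one would like it to be small.

An *embedding* places each discrete prediction at a point of $\mathbb R^d$ and extends the loss values to a polyhedral surrogate, without changing which predictions are optimal. Embeddings always yield calibrated surrogates, and with $n$ labels one exists in dimension $n-1$ (Finocchiaro et al., 2019). Finocchiaro et al. (2020) characterized when fewer dimensions suffice. For $d=1$, the intersection graph of the level sets must be a path. For general $d$, each level set must admit suitable subgradients (optimality), and these must fit together into one convex loss (monotonicity). Their lower bounds for $d\ge2$ use only optimality, through a quadratic feasibility program.

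Two questions remain. What does the intersection graph say when it is not a path? And, as those authors ask, can monotonicity give stronger lower bounds?

We answer the first question exactly for trees (§ 3). Among losses whose intersection graph is a given tree with $m$ leaves, the largest embedding dimension is $\lceil m/2\rceil$ (Theorem 6). Paths are the case $m=2$.

For the second question, we merge the two conditions into a single condition on a subspace, and deduce that embedding dimension cannot drop under small perturbations (§ 4). Together with a determinant argument, this gives losses of embedding dimension $n-1$ whose quadratic programs are all feasible in dimension $O(\log\log n)$. For any fixed $\delta>0$, it also gives losses of embedding dimension at least $(1-\delta)n$ whose programs are feasible in constant dimension (Theorem 18).

Finally, we give two examples whose programs are feasible in dimension 2 (§ 5). A variant of abstain loss has embedding dimension $\lceil n/2\rceil$, and hierarchical classification on a complete binary tree has embedding dimension $\Theta(\log n)$. Open questions are in § 6.

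### 1.1. Related work

The closest work is Finocchiaro et al. (2020), summarized in Theorem 5. Besides their program, the general lower-bound techniques we know of are the feasible subspace dimension of Ramaswamy and Agarwal (2016) and the flats of Finocchiaro et al. (2021). Both apply to general convex surrogates, and Zhang (2026a,b) recently used the former for the F1 and Jaccard losses. All three techniques examine one level set at a time, and none can return more than its number of neighbors (§ 2). Our bounds are not subject to this limit.

Finocchiaro et al. (2019, 2024) show that embedding is equivalent to matching Bayes risks, a fact we use throughout. Ramaswamy et al. (2015) study surrogates for the tree-distance loss. Tree metrics embed isometrically in $\ell_\infty$ with logarithmically many coordinates (Linial et al., 1995; see Chalmers, 2026, for recent refinements). Theorem 6 shows that general tree-shaped losses can need exponentially more.

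We borrow two further ideas. Covering a tree by $\lceil m/2\rceil$ paths is classical (Harary and Schwenk, 1972). Comparing nested Gram matrices through their determinants is standard in online learning (e.g., Abbasi-Yadkori et al., 2011).

## 2. Setting

Let $\mathcal Y$ be a set of $n$ labels. A *discrete loss* is a map $\ell:\mathcal R\to\mathbb R^{\mathcal Y}$ on a finite set of reports. We allow negative values, since adding a fixed vector to a loss and its surrogate changes nothing below.

We work with unnormalized distributions in the orthant $O=\mathbb R^{\mathcal Y}_{\ge0}$, whose interior is $O^\circ$. Write $p(S)=\sum_{y\in S}p_y$ and $|p|=p(\mathcal Y)$. Let $\delta_y$ be the point mass at $y$, and $\Delta_{\mathcal Y}$ the probability simplex. The *level set* $\gamma_r\subseteq O$ consists of those $p$ for which $r$ minimizes $\langle p,\ell(\cdot)\rangle$. Losses are assumed *non-redundant*: each report is the only minimizer for some $p$.

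**Definition 1 (Embedding dimension)** *A loss $L:\mathbb R^d\to\mathbb R^{\mathcal Y}$ is* polyhedral *if each coordinate is a maximum of finitely many affine functions. It* embeds *$\ell$ if there are distinct points $u_r$, $r\in\mathcal R$, such that $L(u_r)=\ell(r)$, and $u_r$ minimizes $\langle p,L(\cdot)\rangle$ exactly when $p\in\gamma_r$. We write $\operatorname{edim}(\ell)$ for the least $d$ in which a polyhedral loss embeds $\ell$.*

It is often easier to describe a loss by its Bayes risk.

**Definition 2 (Risk, cell, refinement)** *A* risk *is a minimum of finitely many linear functions on $O$. Its* cells *are its maximal full-dimensional domains of linearity. A risk $K$* refines *a risk $H$ if $H$ is linear on every cell of $K$.*

The formula $H(p)=\min_r\langle p,\ell(r)\rangle$ identifies non-redundant losses with risks, and level sets with cells. We therefore also write $\operatorname{edim}(H)$. Cells are polyhedral cones that meet face to face. The cells of a sum of risks are the full-dimensional intersections of cells of the summands. The simplest risk is that of a binary decision,
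$$[b](p):=\min\{0,\langle b,p\rangle\},\qquad b\in\mathbb R^{\mathcal Y}.$$
We abbreviate $\{p\in O:\langle b,p\rangle\ge0\}$ to $\{b\ge0\}$, and similarly for other signs.

**Definition 3 (Intersection graph, degree)** *The* intersection graph *of $\ell$ joins two reports if their level sets meet in $O^\circ$. Two cells are* neighbors *if they share a facet. We write $\deg(\ell)$ for the largest number of neighbors of a cell.*

The number of neighbors of a cell is the least number of linear inequalities that cut it out of $O$.

**Definition 4 (Optimality dimension)** *For a report $r$, let $B$ have one row $\ell(r')-\ell(r)$ for each neighbor $r'$, and let $p^1,\dots,p^l$ be the vertices of $\gamma_r\cap\Delta_{\mathcal Y}$. The* quadratic program *for $\gamma_r$ in dimension $d$ asks for a matrix $V$ with $d$ columns and matrices $X^j\in\mathbb R^{d\times n}$ such that*
$$VX^j\le B\ \text{ entrywise},\qquad X^jp^j=0\qquad(1\le j\le l).$$
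*We write $\operatorname{odim}(\ell)$ for the least $d$ in which the programs of all level sets are feasible.*

**Theorem 5 (Finocchiaro et al., 2020, Theorems 12, 15 and 18)** *A loss with at least two reports has embedding dimension 1 if and only if its intersection graph is a path. For every loss, $\operatorname{odim}(\ell)\le\operatorname{edim}(\ell)$.*

Those authors also show that feasibility of the programs is equivalent to their optimality condition. The gap between $\operatorname{odim}$ and $\operatorname{edim}$ is thus exactly the contribution of monotonicity.

Taking $V=I$ and $X^j=B-(Bp^j)\mathbb 1^\top$ shows that
$$\operatorname{odim}(\ell)\le\deg(\ell).\tag{1}$$
The feasible subspace and flat bounds are also at most $\deg(\ell)$. Indeed, each $p\in\gamma_r\cap\Delta_{\mathcal Y}$ lies in the flat $\{q\in\Delta_{\mathcal Y}:Bq=Bp\}\subseteq\gamma_r$.

## 3. Tree-shaped losses

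In this section we determine which trees guarantee an embedding in dimension $d$. We describe the structure of tree-shaped losses and then build the surrogate. The matching lower bound needs the tools of § 4 and is proved in § 5.1.

### 3.1. Characterization via the intersection graph

**Theorem 6** *Let $T$ be a tree with $m\ge2$ leaves.*

1. *Every loss on $n$ labels with intersection graph $T$ satisfies $\operatorname{edim}(\ell)\le\lceil m/2\rceil\le\lceil n/2\rceil$.*
2. *Some loss on $m$ labels with intersection graph $T$ satisfies $\operatorname{edim}(\ell)=\lceil m/2\rceil$.*

*Thus all losses with intersection graph $T$ embed in $\mathbb R^d$ if and only if $T$ has at most $2d$ leaves.*

The starting point is that a tree-shaped loss is a sum of binary decisions whose boundaries do not cross.

**Definition 7 (Laminar)** *Vectors $b_e\in\mathbb R^{\mathcal Y}$, indexed by the edges of a rooted tree, are* laminar *if each has entries of both signs and the following hold for all $p\in O^\circ$ and distinct edges $e,e'$.*

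- **(L1)** *If $e'$ is below $e$ and $\langle b_{e'},p\rangle\le0$, then $\langle b_e,p\rangle<0$.*
- **(L2)** *If neither edge is below the other, then $\langle b_e,p\rangle$ and $\langle b_{e'},p\rangle$ are not both nonpositive.*

Taking closures gives $\{b_{e'}\le0\}\subseteq\{b_e\le0\}$ in the first case and $\{b_{e'}\le0\}\subseteq\{b_e\ge0\}$ in the second. The next lemma is proved in Appendix A.

**Lemma 8** *Let $T$ be a tree with any root $r_0$.*

1. *Suppose $\ell$ has intersection graph $T$. For an edge $e$ from parent $r$ to child $r'$, set $b_e=\ell(r')-\ell(r)$. These vectors are laminar, and the risk of $\ell$ is $\langle\ell(r_0),\cdot\rangle+\sum_e[b_e]$.*
2. *If $(b_e)$ is laminar, then $\sum_e[b_e]$ has intersection graph $T$. The loss vector of a vertex is the sum of the $b_e$ on its path from the root.*

### 3.2. Constructing a surrogate

We cover the tree by paths and spend one coordinate on each path.

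**Proof** [Proof of Theorem 6, part 1] Number the leaves in depth-first order, and join leaf $i$ to leaf $i+\lfloor m/2\rfloor$ by a path for $1\le i\le\lceil m/2\rceil$. Every leaf is an end of one of these paths. Deleting an edge divides the leaves into two nonempty cyclic intervals. The smaller has at most $\lfloor m/2\rfloor$ elements, so it contains both ends of none of the paths. Hence some path uses the deleted edge. Assign each edge to one path that uses it, obtaining a partition into sets $E_i$.

Fix a nonempty $E_i$ and re-root $T$ at an end of its path. This negates some vectors $b_e$, which changes $[b_e]$ only by a linear function. Let $b_1,\dots,b_k$ be the resulting vectors of $E_i$, from top to bottom. By (L1) and Farkas' lemma, $b_j\le\mu_jb_{j+1}$ for some $\mu_j\ge0$. Moreover $\mu_j>0$, since $b_j$ has a positive entry. So there are $\lambda_j>0$ with
$$b_1/\lambda_1\le\dots\le b_k/\lambda_k.$$

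As in the one-dimensional construction of Finocchiaro et al. (2020), let $L^i:\mathbb R\to\mathbb R^{\mathcal Y}$ start at $L^i(0)=0$ and take these slopes on consecutive intervals of lengths $\lambda_1,\dots,\lambda_k$. Use slope $-M\mathbb 1$ to the left and $M\mathbb 1$ to the right, with $M$ large. Then $L^i$ is polyhedral and $\min_u\langle p,L^i(u)\rangle=\sum_j[b_j](p)$.

By Lemma 8, the loss $L(u)=\sum_iL^i(u_i)$, shifted by a suitable constant vector, has the same risk as $\ell$. It therefore embeds $\ell$ (see Theorem 11).

Finally, $m\le n$. This is clear for $m=2$. Otherwise root $T$ at a non-leaf. Each leaf edge has a negative entry, and by (L2) no two leaf edges are negative at the same label. ■

**Corollary 9** *If the intersection graph of $\ell$ is a tree of maximum degree at most 4, then $\operatorname{odim}(\ell)\le2$.*

**Proof** Root the tree at a report $r$. The sum of $[b_e]$ over the edges at $r$ has $\gamma_r$ as a cell, and its intersection graph is a tree with at most four leaves. It embeds in $\mathbb R^2$, so the program for $\gamma_r$ is feasible in dimension 2 by Theorem 5. ■

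## 4. General losses

We now turn to lower bounds that use many level sets at once. We replace subgradients by functions on the report set (§ 4.1), which gives an exact characterization that survives limits (§ 4.2). We then develop rank certificates (§ 4.3) and use them to separate optimality from embeddability (§ 4.4).

### 4.1. Setup: splitting the risk

At a minimizer of $\langle p,L(\cdot)\rangle$, the functions $p_yL(\cdot)_y$ have supporting affine functions whose sum is constant. We record only their values at the embedding points.

**Definition 10 (Split)** *Let $\ell$ have risk $H$. A* split *of a nonzero $p\in O$ is a family of functions $f_y:\mathcal R\to\mathbb R$, $y\in\operatorname{supp}p$, such that for all $r\in\mathcal R$,*
$$f_y(r)\le p_y\ell(r)_y,\qquad\sum_yf_y(r)=H(p).$$

### 4.2. General characterization

In the next theorem, the equivalence of (1) and (2) is due to Finocchiaro et al. (2019, 2024). We include its short proof.

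**Theorem 11** *Let $\ell$ have risk $H$. The following are equivalent.*

1. *$\operatorname{edim}(\ell)\le d$.*
2. *Some polyhedral $L$ on $\mathbb R^d$ satisfies $\min_u\langle p,L(u)\rangle=H(p)$ for all $p\in O$.*
3. *Some subspace $W\subseteq\mathbb R^{\mathcal R}$ of dimension at most $d+1$ contains the constants and a split of every nonzero $p\in O$.*

*Every $L$ as in (2) embeds $\ell$.*

**Proof** (1 ⇒ 3) Let $W$ consist of the affine functions of the embedding points $u_r$. If $p\in\gamma_s$, then $u_s$ minimizes $\langle p,L(\cdot)\rangle$. So there are subgradients $g_y$ of $L(\cdot)_y$ at $u_s$ with $\sum_yp_yg_y=0$. The functions $f_y(r)=p_y(\ell(s)_y+\langle g_y,u_r-u_s\rangle)$ form a split of $p$ in $W$.

(3 ⇒ 2) Take a basis $\mathbb 1,w_1,\dots,w_{d'}$ of $W$ and put $u_r=(w_1(r),\dots,w_{d'}(r))$. Each $f\in W$ has a unique affine extension $\bar f$ to $\mathbb R^{d'}$ with $\bar f(u_r)=f(r)$. Let $Q$ be the set of vertices of the polytopes $\gamma_r\cap\Delta_{\mathcal Y}$; it is finite and contains every $\delta_y$. Choose a split $(f_{p,y})_y$ in $W$ for each $p\in Q$, and set
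$$L(u)_y=\max\{\bar f_{p,y}(u)/p_y:\ p\in Q,\ p_y>0\}.$$
For $p\in Q$ we have $\langle p,L(u)\rangle\ge\sum_y\bar f_{p,y}(u)=H(p)$. Since $H$ is linear on each cell, the inequality $\langle p,L(u)\rangle\ge H(p)$ extends to all of $O$. Also $L(u_r)\le\ell(r)$, so the minimum equals $H(p)$. Add unused coordinates if $d'<d$.

(2 ⇒ 1) Choose $p_r$ in the interior of $\gamma_r$, and let $u_r$ minimize $\langle p_r,L(\cdot)\rangle$. The linear function $\langle\cdot,L(u_r)-\ell(r)\rangle$ is nonnegative near $p_r$ and zero at $p_r$, so $L(u_r)=\ell(r)$. Hence the $u_r$ are distinct, and $u_r$ is optimal exactly on $\gamma_r$. ■

The proof uses splits only at the points of $Q$. Condition (3) is therefore a finite quadratic feasibility program that is both necessary and sufficient. Its main use for us is that subspaces of a fixed dimension form a compact set.

**Theorem 12 (Semicontinuity)** *Suppose risks $H_k$ converge pointwise to a risk $H$, and $\operatorname{edim}(H_k)\le d$ for all $k$. Then $\operatorname{edim}(H)\le d$.*

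**Proof** Let $\ell_k$ and $\ell$ be the corresponding losses. For each report $r$ of $\ell$, choose $p_r$ in the interior of $\gamma_r$ and a report $r_k$ of $\ell_k$ that is optimal at $p_r$. For a small fixed $\eta>0$,
$$\frac{H_k(p_r+\eta\delta_y)-H_k(p_r)}{\eta}\le\ell_k(r_k)_y\le\frac{H_k(p_r)-H_k(p_r-\eta\delta_y)}{\eta}.$$
Both sides tend to $\ell(r)_y$, so $\ell_k(r_k)\to\ell(r)$.

Take subspaces for $\ell_k$ as in Theorem 11 and pull them back along $r\mapsto r_k$. This gives subspaces $W_k\subseteq\mathbb R^{\mathcal R}$ of dimension at most $d+1$ containing the constants. Along a subsequence they converge to a subspace $W$ with the same two properties.

Fix a nonzero $p\in O$. Its pulled-back splits satisfy $f^k_y(r)\le p_y\ell_k(r_k)_y$ and $\sum_yf_y^k(r)=H_k(p)$. They are therefore bounded, and any limit point is a split of $p$ for $\ell$ that lies in $W$. ■

**Corollary 13 (Refinement)** *If $K$ refines $H$, then for all small $\eta>0$, the risk $H+\eta K$ has the same cells as $K$ and satisfies $\operatorname{edim}(H+\eta K)\ge\operatorname{edim}(H)$.*

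Cutting a complicated level set into simple pieces can thus make every quadratic program easy without lowering the embedding dimension.

### 4.3. Rank certificates

To apply Corollary 13 we need risks of large embedding dimension. The following certificate is a matrix form of the quadratic program.

**Definition 14 (Test)** *A* test *$(\mathcal P,\mathcal B)$ consists of nonempty finite families $\mathcal P$ in $O\setminus\{0\}$ and $\mathcal B$ in $\mathbb R^{\mathcal Y}$, such that the risk $H_{\mathcal B}=\min_{b\in\mathcal B}[b]$ vanishes on $\mathcal P$. Consider matrices $M$ with rows indexed by pairs $(p,y)$, where $p\in\mathcal P$ and $y\in\operatorname{supp}p$, and columns indexed by $\mathcal B$. Such a matrix is* feasible *if*
$$M_{(p,y),b}\le p_yb_y,\qquad\sum_yM_{(p,y),b}=0.$$
*The* rank *of the test is the least rank of a feasible matrix.*

The two constraints imply
$$|M_{(p,y),b}|\le\sum_{y'}p_{y'}|b_{y'}|.\tag{2}$$

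**Lemma 15** *Every test has a feasible matrix of rank at most $\operatorname{edim}(H_{\mathcal B})$.*

**Proof** Let $\ell$ be the loss of $H_{\mathcal B}$, and take $W$ from Theorem 11 with $d=\operatorname{edim}(\ell)$. Each $b\in\mathcal B\cup\{0\}$ satisfies $\langle b,\cdot\rangle\ge H_{\mathcal B}$. By the minimax theorem there is a distribution $\lambda^b$ on reports with $\sum_r\lambda^b_r\ell(r)\le b$.

For $p\in\mathcal P$, take a split $(f_y)$ in $W$. The numbers $\langle\lambda^0,f_y\rangle$ are nonpositive and sum to zero, so they all vanish. Hence $M_{(p,y),b}=\langle\lambda^b-\lambda^0,f_y\rangle$ is feasible. Its rows lie in the image of $W$ under a linear map that annihilates the constants, so its rank is at most $d$. ■

The next lemma joins several tests in a ring and keeps half of their total rank. For $0<\varepsilon<1$ and $i,j\in\{1,\dots,m\}$, set
$$c_{ij}=\begin{cases}\varepsilon&j<i,\\1&j=i,\\1/\varepsilon&j>i.\end{cases}\tag{3}$$
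For blocks of labels and for the $c_{ij}$, the index $m+1$ means 1.

**Lemma 16** *Partition $\mathcal Y$ into $A_1,\dots,A_m$, where $m\ge2$. Let $(\mathcal P_i,\mathcal B_i)$ be a test of rank $\rho_i$ on the labels $A_i\cup A_{i+1}$, and fix $C>0$. The following holds for all sufficiently small $\varepsilon$.*

*Suppose each $p\in\mathcal P_i$ is assigned a vector $\hat p\in O$ with the same support, and each $b\in\mathcal B_i$ is assigned a vector $\hat b\in\mathbb R^{\mathcal Y}$. Suppose that for all $i$, $p\in\mathcal P_i$ and $b\in\mathcal B_i$,*
$$\hat p_y\hat b_y=p_yb_y\quad(y\in\operatorname{supp}p),\qquad \hat p_y\le C/c_{ij},\quad|\hat b_y|\le Cc_{ij}\quad(y\in A_j).$$
*If all the $\hat p$ and $\hat b$ together form a test, then its rank is at least $\frac12\sum_i\rho_i$.*

Roughly, a feasible matrix has blocks of size $O(\varepsilon)$ above the diagonal and $O(1/\varepsilon)$ below it. The proof, in Appendix B, follows a determinant once around the ring.

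### 4.4. Separating optimality from embeddability

In dimension one, monotonicity adds nothing, as we show in Appendix A.

**Proposition 17** *If $\operatorname{odim}(\ell)\le1$, then $\operatorname{edim}(\ell)\le1$.*

In higher dimensions it can supply nearly the whole lower bound.

**Theorem 18** *There is an absolute constant $c$ such that, for all integers $n\ge2$ and $1\le k\le n/2$, some loss $\ell$ on $n$ labels satisfies*
$$\operatorname{edim}(\ell)\ge n-k,\qquad\operatorname{odim}(\ell)\le\deg(\ell)\le4\log_2\log_2(2n/k)+c.$$
*In particular, embedding dimension $n-1$ occurs with $\operatorname{odim}(\ell)=O(\log\log n)$.*

The proof is in Appendix C, and its idea is as follows. Divide the labels into three blocks. Suppose each union of two blocks carries a test whose rank is one less than its size. Lemma 16 then gives rank at least $n-3/2$, and hence at least $n-1$, because rank is an integer.

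We recurse, while building a refinement of small degree. Each branch of the recursion needs its own label to keep its decision boundaries away from the other branches. These labels run out after about $\log_3n$ levels, when the subproblems have $O(n^{\log_32})$ labels. A second operation restarts the recursion at an additive cost of 2 in the degree bound, and $O(\log\log n)$ restarts suffice.

## 5. Examples

### 5.1. Asymmetric abstention

Consider a classifier that may abstain at loss 0, or predict a label $i$. A correct prediction has loss $-1$. A mistake costs order $\varepsilon$ if the true label is less than $i$, and order $1/\varepsilon$ otherwise. We refine its abstention region along an arbitrary tree.

**Proof** [Proof of Theorem 6, part 2] If $T$ is a single edge, use binary 0-1 loss. Otherwise root $T$ at a non-leaf and identify its leaves, in depth-first order, with $\mathcal Y=\{1,\dots,m\}$. The leaves below an edge $e$ form a proper interval $I_e$. Let $\tau_e\ge2$ be one more than the depth of the lower end of $e$, and set
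$$(b_e)_y=\begin{cases}\tau_e\varepsilon&y<\min I_e,\\-1&y\in I_e,\\\tau_e/\varepsilon&y>\max I_e.\end{cases}$$

If $e'$ is below $e$, then $b_e\le b_{e'}$ and $b_e\ne b_{e'}$, which gives (L1). For (L2), suppose $I_e$ precedes $I_{e'}$ and both inner products are nonpositive at some $p\in O^\circ$. Then $p(I_e)\ge2p(I_{e'})/\varepsilon\ge4p(I_e)$, which is impossible. By Lemma 8, $K=\sum_e[b_e]$ has intersection graph $T$.

Write $b_i$ and $\tau_i$ for the data of the edge at leaf $i$, and let
$$\hat p^i=\delta_i+\frac{\delta_{i+1}}{\tau_ic_{i,i+1}},$$
where label $m+1$ means 1. Then $\langle b_i,\hat p^i\rangle=0$, so (L2) gives $\langle b_k,\hat p^i\rangle\ge0$ for all $k$. Thus the $\hat p^i$ and $b_i$ form a test. By (L2) again, its risk is $H=\sum_i[b_i]$, which $K$ refines.

Apply Lemma 16 with $A_i=\{i\}$, $\mathcal P_i=\{(1,1)\}$ and $\mathcal B_i=\{(-1,1)\}$, with coordinates ordered as $(i,i+1)$. Each of these tests has rank 1. For small $\varepsilon$, Lemmas 15 and 16 give $\operatorname{edim}(H)\ge\lceil m/2\rceil$. By Corollary 13, for small $\eta$ the risk $H+\eta K$ has intersection graph $T$ and embedding dimension at least $\lceil m/2\rceil$. Part 1 gives equality. ■

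Choosing a tree whose non-leaves have degree 3, and applying Corollary 9, shows that Proposition 17 already fails in dimension 2.

**Corollary 19** *For every $n\ge2$, some loss with $n$ labels and $2n-2$ reports has $\operatorname{odim}(\ell)\le2$ and $\operatorname{edim}(\ell)=\lceil n/2\rceil$.*

### 5.2. Hierarchical classification

An unbounded gap also occurs for a standard loss. Let both reports and labels be the $n=2^{h+1}-1$ nodes of the complete binary tree of depth $h\ge1$, and let $\ell(r)_y=\operatorname{dist}(r,y)$.

**Proposition 20** *This loss has $\operatorname{odim}(\ell)\le2$ and $\operatorname{edim}(\ell)=\Theta(\log n)$.*

**Proof** The loss difference across an edge $e$ is $-1$ on the nodes below $e$ and $+1$ elsewhere. These vectors are laminar, so Lemma 8 and Corollary 9 give the first claim.

For the lower bound, take $W$ from Theorem 11 with the supremum norm. A split of $\delta_y+\delta_{y'}$, for $y\ne y'$, gives $f\in W$ with
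$$\operatorname{dist}(y,y')-\operatorname{dist}(r,y')\le f(r)\le\operatorname{dist}(r,y).$$
So $\|f\|_\infty\le2h$ and $f(y')-f(y)=\operatorname{dist}(y,y')$. Choose one leaf below each node of depth $\lceil h/2\rceil$. These leaves are at mutual distance at least $h$, so their evaluation functionals form a $1/2$-separated subset of the unit ball of $W^*$. Comparing volumes gives $2^{\lceil h/2\rceil}\le5^{d+1}$.

For the upper bound, every $n$-node tree has an isometric embedding $\varphi$ into $\ell_\infty^{O(\log n)}$ (Linial et al., 1995). Set $L(u)_y=\|u-\varphi(y)\|_\infty$, so that $L(\varphi(r))=\ell(r)$. Regard the edges of the tree as unit intervals. For any $u$, the balls of radius $L(u)_y$ around the nodes $y$ intersect pairwise. Being subtrees, they have a common point $x$. Hence
$$\langle p,L(u)\rangle\ge\sum_yp_y\operatorname{dist}(x,y)\ge\min_r\langle p,\ell(r)\rangle,$$
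where the last step holds because the sum is affine along each edge. Theorem 11 shows that $L$ embeds $\ell$. ■

## 6. Discussion

From dimension two on, embeddability cannot be read off individual level sets. For trees, the worst case is governed by the number of leaves, even when every level set has at most three neighbors. For general losses, the embedding dimension can be maximal while every level set has only $O(\log\log n)$ neighbors.

Theorem 6 is exact, but we do not know whether the rate in Theorem 18 is optimal. In particular, we have not excluded embedding dimension $n-1$ with bounded optimality dimension.

**Conjecture 21** *Every loss on $n$ labels with $\operatorname{edim}(\ell)=n-1$ has $\operatorname{odim}(\ell)=\Omega(\log\log n)$.*

**Future Work.** A natural next step is to find the worst-case embedding dimension for intersection graphs with cycles. Another is to see whether these methods apply beyond embeddings. Our surrogates give upper bounds on convex calibration dimension, but our lower bounds use the matching of loss values and are claimed only for embeddings.

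## Appendix A. Omitted proofs for trees and paths

**Proof** [Proof of Lemma 8] (1) Fix an edge $e$ from $r$ to $r'$. The function $\langle b_e,\cdot\rangle$ is positive inside $\gamma_r$ and negative inside $\gamma_{r'}$, so $b_e$ has entries of both signs.

Let $p\in O^\circ$ lie in a cell below $e$, and let $q$ be interior to $\gamma_r$. The segment from $q$ to $p$ is covered by two closed sets: the union of the cells below $e$, and the union of the other cells. By connectedness these sets meet on the segment. Since $e$ is the only edge between the two sides, the meeting point lies in $\gamma_r\cap\gamma_{r'}$, where $\langle b_e,\cdot\rangle=0$. Hence $\langle b_e,p\rangle\le0$, with equality only if $p\in\gamma_r\cap\gamma_{r'}$. Symmetrically, $\langle b_e,p\rangle\ge0$ on the other cells, with the same equality condition.

On $\gamma_s$, the sum $\sum_e[b_e]$ therefore telescopes along the path from $r_0$ to $s$. This proves the formula for the risk.

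Now suppose $p\in O^\circ$ and $\langle b_{e'},p\rangle\le0$. Then $p$ lies in a cell below $e'$. Every cell containing $p$ is consequently below $e'$ or is its upper end. If $e$ is above $e'$ or incomparable with it, then $p$ cannot lie in the cells of both ends of $e$. The sign of $\langle b_e,p\rangle$ is thus strict, which gives (L1) and (L2).

(2) For $p\in O^\circ$, laminarity says that the edges with $\langle b_e,p\rangle\le0$ form a path from the root, and that only its last edge can give equality. So the hyperplanes are pairwise disjoint in $O^\circ$, and each cell corresponds to a vertex, with the stated loss vector. Each hyperplane $\{b_e=0\}$ meets $O^\circ$. At such a point, exactly the cells of the two ends of $e$ meet. ■

**Proof** [Proof of Proposition 17] Assume there are at least two reports. Fix $r$, let $b_i$ be the rows of its matrix $B$, and take a one-dimensional solution, with $V=(v_i)$. For $p=\sum_j\lambda_jp^j\in\gamma_r\cap O^\circ$, where $\lambda_j\ge0$, put
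$$x_y=\sum_j\lambda_jp^j_yX^j_y/p_y.$$
Then $v_ix\le b_i$ for all $i$, and $\langle x,p\rangle=0$.

Choosing $p$ on facet $i$ forces $b_i=v_ix$. So $v_i\ne0$, and $b_k\ge(v_k/v_i)b_i$ for every $k$. No row is redundant, so $v_k/v_i<0$ whenever $k\ne i$. Thus each cell has at most two neighbors, and its facet $i$ is the entire section $\{b_i=0\}$.

Such a section meets the interior of no cell, so every cell lies on one side of it. Near any of its points in $O^\circ$, the two cells sharing it fill the two halfspaces, leaving no room for a third. The intersection graph therefore has maximum degree 2, and each of its edges is a bridge. It is connected because $O^\circ$ is, so it is a path. Apply Theorem 5. ■

## Appendix B. The rank of a ring

**Proof** [Proof of Lemma 16] Let $\rho=\sum_i\rho_i$, which we may assume is positive. Let $M$ be feasible for the combined test, and let $M_{ik}$ be its block with rows from $\mathcal P_i$ and columns from $\mathcal B_k$.

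*Sizes of the blocks.* We have $c_{k,i+1}\le c_{ki}c_{i,i+1}$. This is an equality for $k\in\{i,i+1\}$. For other $k$, it reads $c_{ki}\le c_{ki}/\varepsilon$ if $i<m$, and $\varepsilon\le1$ if $i=m$. By (2), each entry of $M_{ik}$ is therefore at most $nC^2c_{ki}$ in absolute value. So, in operator norm and with $C_1$ independent of $\varepsilon$,
$$\|M_{ik}\|\le C_1\varepsilon\quad(k>i),\qquad\|M_{ik}\|\le C_1/\varepsilon\quad(k\le i).$$

The block $M_{ii}$ is feasible for $(\mathcal P_i,\mathcal B_i)$. The feasible matrices of that test form a compact set, independent of $\varepsilon$, and all have rank at least $\rho_i$. Hence there is $\sigma>0$, independent of $\varepsilon$ and $M$, such that each $M_{ii}$ has $\rho_i$ singular values at least $\sigma$.

*The determinant.* Let $d=\operatorname{rank}M$, and factor $M_{ik}=X_iV_k$, where $[V_1\cdots V_m]$ has $d$ rows and rank $d$. For $1\le i\le m+1$, with no reduction of indices, define
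$$S_i=\sum_{k\ge i}V_kV_k^\top+\varepsilon^4\sum_{k<i}V_kV_k^\top.$$
Then $S_1\succeq\dots\succeq S_{m+1}=\varepsilon^4S_1\succ0$.

Let $\xi$ lie in the span of the top $\rho_i$ left singular vectors of $M_{ii}$, and put $x=X_i^\top\xi$. Then
$$x^\top S_ix\ge\|M_{ii}^\top\xi\|^2\ge\sigma^2\|\xi\|^2,$$
$$x^\top S_{i+1}x=\sum_{k>i}\|M_{ik}^\top\xi\|^2+\varepsilon^4\sum_{k\le i}\|M_{ik}^\top\xi\|^2\le mC_1^2\varepsilon^2\|\xi\|^2.$$
By the first inequality, these vectors $x$ form a space of dimension $\rho_i$.

Put $\kappa=\sigma^2/(mC_1^2)$. By the Courant–Fischer theorem, $S_{i+1}^{-1/2}S_iS_{i+1}^{-1/2}$ has $\rho_i$ eigenvalues at least $\kappa/\varepsilon^2$. All its eigenvalues are at least 1. Therefore
$$\varepsilon^{-4d}=\prod_{i=1}^m\frac{\det S_i}{\det S_{i+1}}\ge(\kappa/\varepsilon^2)^\rho.$$
If $2d\le\rho-1$, this forces $\varepsilon^2\ge\kappa^\rho$, which fails for small $\varepsilon$. ■

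## Appendix C. Proof of Theorem 18

We build a test together with a refinement of its risk. For the induction, we also keep a sequence of intermediate refinements.

### C.1. Gadgets

A *staging* is a sequence of risks $0=K_0,K_1,\dots,K_J$, each refining the previous one. For a cell $C$ of $K_j$, let $\deg_j(C)$ be its number of neighbors. Let $\operatorname{sp}_j(C)$ be the number of cells of $K_{j+1}$ inside it, with $\operatorname{sp}_J(C)=1$. The *width* of the staging is the maximum of $\deg_j(C)+\operatorname{sp}_j(C)$ over all $j$ and $C$.

**Definition 22 (Gadget)** *A* gadget *on a label set $A$, with* control set *$\emptyset\ne Z\subsetneq A$, consists of a test $(\mathcal P,\mathcal B)$, a staging with $J\ge1$, and a vector $w$ that is negative on $Z$ and positive elsewhere, such that:*

- **(G1)** *$K_1=[w]$. For every $j\ge1$, the set $\{w\ge0\}$ is a cell of $K_j$, and both $K_j$ and $H_{\mathcal B}$ vanish on it.*
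- **(G2)** *$K_J$ refines $H_{\mathcal B}$.*
- **(G3)** *$\mathcal P\subseteq\{w\le0\}$.*

*Its rank is that of its test, and its width is that of its staging. It is* full *if its rank is at least $|A|-1$.*

By Lemma 15 and Corollary 13, a gadget of rank $\rho$ and width $t$ yields a loss, with risk $H_{\mathcal B}+\eta K_J$, such that
$$\operatorname{edim}(\ell)\ge\rho,\qquad\deg(\ell)\le t.\tag{4}$$

The *basic gadget* has two labels, $w=(-1,1)$, $J=1$, $\mathcal B=\{w\}$ and $\mathcal P=\{(1,1)\}$. It is full and has width 2.

### C.2. Resetting the control set

**Lemma 23** *Given a gadget on $A$ of rank $\rho$ and width $t$, and a new label $z$, there is a gadget on $A\cup\{z\}$ with control set $\{z\}$, rank at least $\rho+1$, and width at most $t+2$.*

**Proof** Write points of the new orthant as $(p,s)$, where $s$ is the mass on $z$. Rescale the staging and $\mathcal B$ so that $|K_j(p)|\le|p|/5$ and $|H_{\mathcal B}(p)|\le|p|/5$. This changes neither cells nor rank.

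*The staging.* Put $N=J+2$ and
$$(G_0,G_1,\dots,G_N)=(0,K_0,\dots,K_J,K_J+H_{\mathcal B}).$$
By (G2), this is again a staging of width at most $t$. For $1\le i\le N$, let
$$\theta_i(p)=i|p|+G_i(p)-G_{i-1}(p).$$
Since $|\theta_i(p)-i|p||\le2|p|/5$, we have $0<\theta_1(p)<\dots<\theta_N(p)$ for $p\ne0$. For $0\le j\le N$, define the risk
$$K'_j(p,s)=\min_{0\le i\le j}\Big\{G_i(p)+\tfrac{i(i+1)}2|p|-is\Big\}.$$
Term $i$ minus term $i-1$ equals $\theta_i(p)-s$. The cells of $K'_j$ are therefore
$$(i,C):=\{(p,s):p\in C,\ \theta_i(p)\le s\le\theta_{i+1}(p)\},$$
where $0\le i\le j$ and $C$ is a cell of $G_i$. Here $\theta_0=0$, and the upper constraint is omitted when $i=j$. In particular, $K'_{j+1}$ refines $K'_j$.

*The width.* Suppose $(i,C)$ and $(i',C')$ are neighbors. Then $|i-i'|\le1$, since otherwise they meet only at the origin. If $i=i'$, then $C$ and $C'$ are neighbors. If $|i-i'|=1$, their intersection lies in the graph of a piecewise linear function over $C\cap C'$. So $C\cap C'$ is full-dimensional, and one of $C,C'$ contains the other.

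With $\deg_i$ and $\operatorname{sp}_i$ referring to the staging $(G_i)$, we obtain the following bounds.

| Cell $(i,C)$ of $K'_j$ | Neighbors, at most | Pieces at the next step |
|---|---|---|
| $i<j$ | $\deg_i(C)+\operatorname{sp}_i(C)+1$ | $1$ |
| $i=j<N$ | $\deg_i(C)+1$ | $\operatorname{sp}_i(C)+1$ |
| $i=j=N$ | $\deg_i(C)+1$ | $1$ |

In every row the sum is at most $t+2$.

*The test.* Set
$$w'=(\mathbb 1,-1),\qquad\mathcal B'=\{(N\mathbb 1+b,-1):b\in\mathcal B\cup\{0\}\},\qquad\mathcal P'=\{(p,N|p|):p\in\mathcal P\}.$$
We have $\theta_1(p)=|p|$ and $\theta_N(p)=N|p|+H_{\mathcal B}(p)$. Thus $K'_1=[w']$ and
$$H_{\mathcal B'}(p,s)=\min\{0,\theta_N(p)-s\}.$$
This risk vanishes on $\mathcal P'$ and on the cells $(i,C)$ of $K'_N$ with $i<N$. It is linear on the cells $(N,C)$. Also, $\{w'\ge0\}$ is the cell with $i=0$, and $\mathcal P'\subseteq\{w'\le0\}$. So (G1)–(G3) hold.

*The rank.* Let $U$ be the row space of a feasible matrix for the new test, with columns indexed by $\mathcal B\cup\{0\}$. Fix $p\in\mathcal P$, and let $f_y$ and $f_z$ be the rows belonging to $(p,N|p|)$. In column $0$ their upper bounds sum to zero, so
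$$f_y(0)=Np_y,\qquad f_z(0)=-N|p|\ne0.$$
Hence $U_0=\{f\in U:f(0)=0\}$ has dimension $\dim U-1$.

For $y\in\operatorname{supp}p$, put $g_y=f_y+(p_y/|p|)f_z$. These vectors lie in $U_0$ and sum to zero, and
$$g_y(b)\le p_y(N+b_y)-Np_y=p_yb_y.$$
As $p$ varies, they give a feasible matrix for $(\mathcal P,\mathcal B)$. So $\rho\le\dim U-1$. ■

### C.3. Joining gadgets in a ring

**Lemma 24** *Partition $A$ into nonempty sets $A_1,\dots,A_m$, where $m\ge3$. For each $i$, take a gadget on $A_i\cup A_{i+1}$ with control set $Z_i\subseteq A_i$, rank $\rho_i$, and width at most $t$. Suppose $Z=\bigcup_iZ_i$ is not all of $A$. Then there is a gadget on $A$ with control set $Z$, rank at least $\frac12\sum_i\rho_i$, and width at most $\max\{t,4\}$.*

**Proof** Denote the data of gadget $i$ by $w^i$, $(K^i_j)_j$ and $(\mathcal P_i,\mathcal B_i)$. Let $c_{ij}$ be as in (3).

*Separating walls.* For $1\le i\le m$ and $2\le l\le m$, define
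$$a^i_y=\begin{cases}-1&y\in Z_i,\\(m+1)c_{ij}&y\in A_j\setminus Z_i,\end{cases}
\qquad
v^l_y=\begin{cases}-1&y\in Z_1\cup\dots\cup Z_l,\\(m+2-l)\varepsilon&y\in(A_1\cup\dots\cup A_l)\setminus Z,\\(m+2-l)/\varepsilon&\text{otherwise}.\end{cases}$$
Put $v^1=a^1$. Consider the rooted tree with top edge $v^m$ in which each $v^l$, $l\ge2$, has the two child edges $a^l$ and $v^{l-1}$.

These vectors are laminar for that tree. Each has entries of both signs; for $v^m$ this uses $Z\ne A$. Each $v^l$ with $l\ge2$ is entrywise at most each of its children and differs from them, which gives (L1). It then suffices to check (L2) for siblings. Suppose $\langle v^{l-1},p\rangle\le0$ and $\langle a^l,p\rangle\le0$ for some $p\in O^\circ$, and let $\alpha=p(Z_1\cup\dots\cup Z_{l-1})$. Then $\alpha\ge2p(Z_l)/\varepsilon\ge4\alpha$, a contradiction.

*Placing the gadgets.* Let $\sigma_i(y)=y$ on $A_i\cup A_{i+1}$, and let $\sigma_i$ send all other labels to one fixed label of $A_{i+1}$. Define a linear map $\pi_i:\mathbb R^A\to\mathbb R^{A_i\cup A_{i+1}}$ by
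$$\pi_i\delta_y=\frac{a^i_y}{w^i_{\sigma_i(y)}}\,\delta_{\sigma_i(y)}.$$
The coefficients are positive, so $\pi_i$ maps the open orthant onto the open orthant. The cells of $K^i_j\circ\pi_i$ are thus the preimages of the cells of $K^i_j$. Also $\pi_i^\top w^i=a^i$. By (G1), both $K^i_j\circ\pi_i$ and $H_{\mathcal B_i}\circ\pi_i$ vanish on $\{a^i\ge0\}$.

*The staging.* Start with the zero risk. For $l=m,m-1,\dots,2$, perform the following steps:

1. Add $[v^l]$.
2. Add $K^l_1\circ\pi_l=[a^l]$.
3. Replace that last summand successively by $K^l_2\circ\pi_l$, $K^l_3\circ\pi_l$, and so on, to the end of the staging of gadget $l$.

Finish with steps 2 and 3 for $l=1$. Each risk in this sequence refines the previous one.

By laminarity, on $\{a^i\le0\}$ every summand other than that of gadget $i$ is linear. There are consequently two kinds of cells.

An *inner* cell is the preimage of a cell of the current $K^i_j$, $j\ge1$, other than $\{w^i\ge0\}$. It is cut out by the pulled-back inequalities of that cell, and it splits only as that cell does. Its number of neighbors plus its number of pieces is at most $t$.

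Every other cell is a region bounded by at most three of the walls added so far. It splits only when a wall is added inside it. It then has at most two bounding walls and splits into two pieces. Its number of neighbors plus its number of pieces is at most 4.

*The test.* For $b\in\mathcal B_i$, let $\hat b=\pi_i^\top b$. For $p\in\mathcal P_i$, let $\hat p_y=p_yw^i_y/a^i_y$ on $A_i\cup A_{i+1}$, and zero elsewhere. Then $\pi_i\hat p=p$, so (G3) gives
$$\hat p\in\{a^i\le0\}\subseteq\{v^m\le0\}.$$

The risk of the combined family of vectors $\hat b$ is $\min_iH_{\mathcal B_i}\circ\pi_i$. It equals $H_{\mathcal B_i}\circ\pi_i$ on $\{a^i\le0\}$ and vanishes outside these sets. It therefore vanishes at every $\hat p$, so we have a test. It is also refined by the last risk of the staging. Finally, $\{v^m\ge0\}$ is never split, and all the risks involved vanish on it. So (G1)–(G3) hold with $w=v^m$.

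*The rank.* For $p\in\mathcal P_i$ and $b\in\mathcal B_i$, we have $\hat p_y\hat b_y=p_yb_y$ on $\operatorname{supp}p$. For $y\in A_j$, we have $c_{ij}\le|a^i_y|\le(m+1)c_{ij}$. So the bounds of Lemma 16 hold with a constant independent of $\varepsilon$. Taking $\varepsilon$ small gives the claimed rank. ■

### C.4. The recursion

For real $x\ge2$, let $t(x)$ be the least integer such that, for every integer $2\le n\le x$, there is a full gadget on $n$ labels of width at most $t(x)$. The basic gadget and Lemma 23 show that $t(x)$ is finite. It is nondecreasing and at least 2. The same two constructions give:

$(\ast)$ For $2\le n\le x$, there is a full gadget on $n$ labels with one control label and width at most $t(x)+2$.

**Lemma 25** *For $x\ge2$, we have $t(x)\le4\log_2\log_2x+O(1)$.*

**Proof** We claim that whenever $3^h<n$, there is a full gadget on $n$ labels with $3^h$ control labels and width at most
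$$t\big(2+(2/3)^h(n-2)\big)+2.$$
For $h=0$ this is $(\ast)$.

For $h\ge1$, divide the labels into three blocks as evenly as possible. Each block has at least $3^{h-1}$ labels. The sizes $n_i=|A_i\cup A_{i+1}|$ satisfy
$$n_i>3^{h-1},\qquad n_i-2\le\tfrac23(n-2).$$
Apply the claim for $h-1$ to each $n_i$, naming the labels so that the control set lies in $A_i$. Since $3^h<n$, Lemma 24 applies. It preserves the width bound, which is at least 4, and gives rank at least
$$\tfrac12\sum_i(n_i-1)=n-\tfrac32.$$
Rank is an integer, so the new gadget is full. This proves the claim.

Take the largest $h$ with $3^h<n$. Then $(2/3)^hn\le3\cdot2^h\le3n^{\log_32}$, so
$$t(x)\le t\big(2+3x^{\log_32}\big)+2.$$
As $\log_32<2/3$, we have $t(x)\le t(x^{2/3})+2$ for all large $x$. Iterating gives $t(x)\le2\log_{3/2}\log_2x+O(1)$, and $2/\log_2(3/2)<4$. ■

**Proof** [Proof of Theorem 18] If $2k+1\ge n$, then $\lceil n/2\rceil\ge n-k$. Use Theorem 6 with a tree that has $n$ leaves and maximum degree at most 3.

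Otherwise let $m=2k+1<n$, and divide the labels into $m$ blocks as evenly as possible. Then
$$2\le|A_i\cup A_{i+1}|\le2\lceil n/m\rceil\le2n/k.$$
By $(\ast)$, each such union carries a full gadget of width at most $t(2n/k)+2$ with one control label, which we place in $A_i$. There are $m<n$ control labels in total. Lemma 24 gives a gadget with the same width bound and rank at least
$$\tfrac12(2n-m)=n-k-\tfrac12,$$
hence at least $n-k$. The theorem follows from (1), (4) and Lemma 25. For $k=1$, the general upper bound of $n-1$ gives equality. ■
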